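# Panels of Imperfect Standards and the Tree Structure of Ambiguous Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a gold standard, a new test can be evaluated against several imperfect references. I study what such a panel reveals when its results are jointly observed, the references' accuracies are known exactly or up to a convex set, and no form of dependence between their errors is imposed. There are $K$ health states, with prevalences bounded away from zero, and $n$ references with finitely many results. I assume that the data do not rule out some idiosyncratic noise in each reference. Then, up to a factor of order $n$, the panel is described by a tree on the health states that carries at most $K-1$ numbers. The order $n$ is best possible. To the same precision, the tree gives the minimax loss in every finite decision problem and the width of the bounds on the predictive values of every noisy binary new test. For a repeatedly applied reference with exactly known accuracy and random-effects data, I compute the tree's exponential rates. When these are positive, they yield a large-sample Blackwell theorem for imperfect standards.

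## 1 Introduction

A diagnostic test is judged by how well it tracks a health state that is rarely observed. Ziegler (2020) shows what happens when the test is compared with an imperfect reference instead. Many joint distributions of health and test result fit the data, so the test is not an experiment in the sense of Blackwell (1953). It can even be a *dilation*: every result enlarges the set of possible probabilities of illness (Seidenfeld and Wasserman, 1993). Obradović (2024) and Obradović and Ziegler (2026) develop identification and inference for this problem. All three papers concern two health states and one binary reference. Ziegler lists simultaneous tests and non-binary variables as extensions, and he sets aside the value of the ambiguous information.

In practice, the response to one imperfect reference is to use several. Their results are commonly analyzed as if they were independent given the health state (Dawid and Skene, 1979; Hui and Walter, 1980). This assumption matters, because different models of dependence can fit the data about equally well and give different answers (Albert and Dodd, 2004). In this paper, I ask what a panel of references reveals without such a model, and when one panel is better than another.

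An example shows what changes. Suppose people are healthy, mildly infected, or severely infected. A reference is known to be positive with probability $1\%$, $50\%$, and $99\%$, respectively. It is applied $n$ times, and the observed results are distributed exactly as independence predicts. A researcher who assumes independence can tell neighboring states apart with an error probability of roughly $e^{-0.27n}$. She can tell the healthy from the severely infected with an error of roughly $e^{-1.61n}$. Without the assumption, the first rate survives but the second falls to $e^{-0.27n}$. This holds even if she does not care how the mildly infected are classified.

To see why, exchange the labels of a few clearly healthy and clearly severe cases. This leaves the data unchanged but distorts the reference's known positivity rates. The distortion can be undone by exchanging borderline cases of both states with mild ones. The supply of borderline cases therefore determines how many gross errors can be hidden.

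The main result, Theorem 1, shows that this pattern is general. It allows any finite number of states, references of different kinds, and imprecise knowledge of their accuracies. It requires that prevalences be bounded away from zero and that the data be consistent with some noise in each reference. There is then a tree on the health states that determines, up to a factor of order $n$, how often any two states can be confused. In particular, ambiguity is transitive. If $\varepsilon(i,j)$ is the smallest error that can be guaranteed in telling state $i$ from state $j$, then

$$\boxed{\ \varepsilon(i,j)\ \ge\ \frac{\text{constant}}{n}\,\min\{\varepsilon(i,k),\ \varepsilon(k,j)\}\quad\text{for every third state } k.\ }$$

The factor $n$ is minor when errors are exponentially small, as in the example.

The tree has three uses. First, it gives the width of the bounds on the predictive values of any noisy binary new test, again up to a factor of order $n$. Second, it gives the minimax loss in every finite decision problem to the same precision. With known prevalences, the value of a sufficiently accurate panel lies between those of two explicit Blackwell experiments with $K$ results. Third, it ranks standards. For repeated references with known accuracy and positive rates, it gives the exact number of applications of one that asymptotically replace an application of another, in all decision problems at once.

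The compatible distributions studied here also appear in machine learning. Balsubramani and Freund (2015) solve the minimax game for two states, and my shortfall function is a relative of their slack function. An and Dasgupta (2024) treat many states under logarithmic loss. These papers characterize the solution for a given loss as an optimization problem, whereas Theorem 1 describes a structure common to all losses. De Oliveira, Ishii, and Lin (2026) study known accuracies when the joint distribution of results is *not* observed. Repetition is then worthless, because the repetitions might be duplicates. They reduce the two-state problem to a single experiment, the Blackwell supremum, which need not exist with more states.

For Bayesians who assume independence, large-sample Blackwell comparisons depend on a continuum of Rényi divergences. See Mu et al. (2021) for two states and Farooq et al. (2024) for more. Moscarini and Smith (2002) obtain a ranking by one index, but the sample size from which it applies depends on the decision problem. Here at most $K-1$ rates and their tree suffice, and the sample size does not depend on the problem. To my knowledge, the tree structure and this comparison are new.

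## 2 Main Analysis

The health state is $x\in\{1,\dots,K\}$, where $K\ge2$. Reference $m\in\{1,\dots,n\}$ gives a result $y_m$ in a finite set $Y_m$. Write $y=(y_1,\dots,y_n)$, and write $y_{-m}$ for all results except the $m$th. The distribution $q$ of $y$ is observed. Everything refers to the tested population, and I ignore sampling error.

For a distribution $R$ of $(x,y)$, let $\mu(R)$ be the list of its $n$ tables $R(x,y_m)$. The researcher knows that this list lies in a closed convex set $\mathcal M$. If prevalences and accuracies are known exactly, $\mathcal M$ is a point. Intervals for prevalences, sensitivities, and specificities are linear restrictions on the tables, so they are covered too. The *compatible* distributions are

$$\mathcal R=\{R:\ R \text{ has } y\text{-marginal } q \text{ and } \mu(R)\in\mathcal M\}.$$

This set is convex and compact. I maintain two assumptions throughout.

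**Assumption 1 (Positive prevalences).** There is $\pi>0$ such that $R(x=i)\ge\pi$ for all $i$ and all $R\in\mathcal R$.

**Assumption 2 (Noise is not refuted).** There are $\eta>0$ and at least one $P\in\mathcal R$ such that $P(x,y)\ge\eta\,P(x,y_{-m})$ for all $x$, $y$, and $m$.

Under $P$, each result of each reference has probability at least $\eta$, given the state and the other results. For example, each reference may be hit by an independent laboratory error, on top of arbitrarily dependent errors from other sources. The assumption is a condition on $q$ and $\mathcal M$, and it removes no distribution from $\mathcal R$. Changing one coordinate at a time shows that $P$, and hence $q$, is strictly positive. Note also that $\pi\le1/2$. I will use the constant

$$\Gamma:=\frac{4K}{\eta^2\pi}.$$

### 2.1 The established tests

A *score system* $f$ assigns to each state $i$ an additive score $f_i(y)=\sum_m f_{im}(y_m)$. Let $\bar f(y)=\max_i f_i(y)$. The *shortfall* of $f$ is the largest expected gap between the top score and the score of the true state:

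$$L(f):=\max_{R\in\mathcal R}\ \mathbb E_R\big[\bar f(y)-f_x(y)\big].$$

The expectation of $\bar f(y)$ depends only on $q$, and that of $f_x(y)$ only on $\mu(R)$. So if $\mathcal M$ is a point, all compatible distributions give the same expected gap. With $\|h\|=\max_y|h(y)|$, define

$$d(i,j):=\max\{\|f_i-f_j\|:\ L(f)\le1\}.$$

The maximum exists. One may normalize $f_K=0$, and $L(f)\ge\min_{x,y}P(x,y)\cdot\|f_k-f_l\|$ for all $k,l$, so the feasible set is compact. The function $d$ is symmetric and satisfies the triangle inequality. Taking $f_i=1$ and all other scores zero shows that $d(i,j)\ge1$ for $i\ne j$.

Call a symmetric matrix $w$ with entries in $(0,1]$ and unit diagonal a *tree* if

$$w(i,j)\ge\min\{w(i,k),w(k,j)\}\qquad\text{for all } i,j,k. \tag{1}$$

For each $t\le1$, the relation $w(i,j)\ge t$ is then an equivalence relation. The resulting partitions are nested, so $w$ is a dendrogram with at most $K-1$ distinct off-diagonal values.

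The *tree of the panel* is obtained from $d$ by single linkage. For $i\ne j$, let $w(i,j)$ be the largest $t$ such that some chain of states leads from $i$ to $j$ with $d\le1/t$ on every link. Concatenating chains gives (1). A chain needs at most $K-1$ links, so the triangle inequality gives

$$\frac1{d(i,j)}\le w(i,j)\le\frac{K-1}{d(i,j)}\qquad(i\neq j). \tag{2}$$

**Theorem 1 (Tree structure).** *Under Assumptions 1 and 2, the tree of the panel has the following two properties.*

*(a) There is a composite reference $\hat x(y)\in\{1,\dots,K\}$ such that, for every $R\in\mathcal R$ and all $i,j$,*

$$R(x=i,\ \hat x=j)\le\Gamma n\,w(i,j).$$

*(b) There is one $R^*\in\mathcal R$ such that, for all $i,j$ and every $y$,*

$$R^*(j,y)\ge\frac{w(i,j)}{K^2}\,R^*(i,y).$$

Part (a) says that the resolution described by the tree can be guaranteed. Part (b) says that nothing much finer can: under $R^*$, no pattern of results gives odds above $K^2/w(i,j)$ for $i$ against $j$. Thus $R^*$ is an approximate analogue of the least favorable pairs of Huber and Strassen (1973).

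The main step treats one pair of states. A small shortfall alone does not give a small error probability, because two scores could often be nearly tied at the top. The proof uses additivity and noise to show that such near-ties are rare.

**Lemma 1.** *For $i\ne j$ there is a rule that declares $i$ or $j$ the winner at each $y$ and satisfies, for every $R\in\mathcal R$,*

$$R(x=i,\ j\text{ wins})+R(x=j,\ i\text{ wins})\le\frac{4n}{\eta^2\pi\,d(i,j)}.$$

*Proof.* Write $d=d(i,j)$. If $d<2/(\eta\pi)$, the bound exceeds one. So assume $d\ge2/(\eta\pi)$.

Take $f$ with $L(f)\le1$ and $\|f_i-f_j\|=d$, and let $a_{kl}=\max_y(f_k-f_l)(y)$. The claim is symmetric in $i$ and $j$, so we may assume $a_{ij}=d$. Let the state with the higher score win, breaking ties arbitrarily. Put $t=\eta d/(4n)$ and

$$Z=\{y:\ f_i(y)\ge\bar f(y)-t\ \text{ and }\ f_j(y)\ge\bar f(y)-t\}.$$

If the rule errs, then either $\bar f(y)-f_x(y)>t$ or $y\in Z$. By Markov's inequality, the error probability under any $R\in\mathcal R$ is at most $1/t+q(Z)$. Since $q(Z)$ does not depend on $R$, it can be bounded using the distribution $P$ of Assumption 2.

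*Step 1: every score is far below $f_i$ or $f_j$ at some pattern.* Fix any state $k$. Given $x=j$, each summand of $f_j-f_k$ takes its smallest value with probability at least $\eta$. Also $f_j-f_k\ge f_j-\bar f$. Therefore

$$-\frac1\pi\le\mathbb E_P[f_j-f_k\mid x=j]\le(1-\eta)a_{jk}-\eta a_{kj}.$$

Together with $d=a_{ij}\le a_{ik}+a_{kj}$, this gives

$$\eta d\le\eta a_{ik}+(1-\eta)a_{jk}+\frac1\pi .$$

Hence $\max\{a_{ik},a_{jk}\}\ge\eta d/2$. Choose $l\in\{i,j\}$ and a pattern $y^*$ such that $h=f_l-f_k$ satisfies $h(y^*)\ge\eta d/2$.

*Step 2: a near-tie forces a shortfall at neighboring patterns.* Let $y^{(m)}$ be $y$ with its $m$th result replaced by $y^*_m$. Because $h$ is additive,

$$\sum_{m=1}^n h(y^{(m)})=(n-1)h(y)+h(y^*).$$

For $y\in Z$ we have $h(y)\ge-t$, so the right side is at least $\eta d/2-nt=\eta d/4$. The function $\varphi_k=\bar f-f_k$ is nonnegative and at least $h$. Thus, for all $y$,

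$$\frac{\eta d}{4}\,\mathbf 1\{y\in Z\}\le\sum_{m=1}^n\varphi_k(y^{(m)}).$$

*Step 3: neighboring patterns are not much rarer.* By Assumption 2, for each $m$,

$$\sum_yP(k,y)\,\varphi_k(y^{(m)})=\sum_{y_{-m}}P(k,y_{-m})\,\varphi_k(y^*_m,y_{-m})\le\frac1\eta\sum_yP(k,y)\,\varphi_k(y).$$

It follows that $P(x=k,\ y\in Z)\le\frac{4n}{\eta^2d}\sum_yP(k,y)\varphi_k(y)$. Summing over $k$ and using $L(f)\le1$ gives $q(Z)\le4n/(\eta^2d)$. The error probability is therefore at most $8n/(\eta^2d)$. The claim follows from $\pi\le1/2$. ∎

*Proof of Theorem 1.* (a) I combine the pairwise rules by the tournament method of Birgé (2006). Fix a rule from Lemma 1 for each unordered pair. Let $D_i(y)$ be the largest $d(i,k)$ among states $k$ that beat $i$ at $y$, and zero if there are none. Let $\hat x(y)$ minimize $D_i(y)$ over $i$.

Suppose $\hat x(y)=j\ne i$. One of $i$ and $j$ beats the other, so

$$D_i(y)=\max\{D_i(y),D_j(y)\}\ge d(i,j).$$

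Hence $i$ is beaten by some $k$ with $d(i,k)\ge d(i,j)$. Lemma 1 and a union bound over $k$ give $R(x=i,\hat x=j)\le\Gamma n/d(i,j)$. Now apply (2). For $i=j$ the bound is trivial.

(b) Let $R^*$ maximize $\sum_{i,y}q(y)\log R(i,y)$ over $\mathcal R$. This is a weighted analytic center, a device from linear programming (Sonnevend, 1986). The objective is finite at $P$, so $R^*$ is strictly positive. The gradient at $R^*$ is

$$H(i,y)=\frac{q(y)}{R^*(i,y)}\ge1.$$

Since $\mathcal R$ is convex, optimality gives

$$\mathbb E_R[H]\le\mathbb E_{R^*}[H]=K\qquad\text{for all } R\in\mathcal R. \tag{3}$$

Any small perturbation of $R^*$ that preserves the $y$-marginal and all tables $R^*(x,y_m)$ stays in $\mathcal R$, and so does its negative. Thus $H$ is orthogonal to all such perturbations. By linear algebra, $H$ is a sum of a function of $y$ and functions of the pairs $(x,y_m)$. That is,

$$H(i,y)=\psi(y)-f_i(y)$$

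for some function $\psi$ and some score system $f$.

Since $H>0$, we have $\psi\ge\bar f$, and (3) gives $L(f)\le K$. Hence $\|f_i-f_j\|\le Kd(i,j)$. For $i\ne j$, using $H\ge1$, (2), and $w\le1$,

$$H(j,y)\le H(i,y)+Kd(i,j)\le\big(1+Kd(i,j)\big)H(i,y)\le\frac{K^2}{w(i,j)}H(i,y).$$

Taking reciprocals proves (b). ∎

For $i\ne j$, let $\varepsilon(i,j)$ be the minimum, over randomized rules choosing between $i$ and $j$, of

$$\max_{R\in\mathcal R}\ \big[R(x=i,\ j\text{ chosen})+R(x=j,\ i\text{ chosen})\big].$$

What the rule does in other states is not penalized.

**Corollary 1 (Transitivity).** *For $i\neq j$,*

$$\frac{\pi}{K^2}\,w(i,j)\le\varepsilon(i,j)\le\frac{\Gamma n}{K}\,w(i,j). \tag{4}$$

*Consequently, for distinct $i,j,k$,*

$$\varepsilon(i,j)\ge\frac{\eta^2\pi^2}{4K^2n}\,\min\{\varepsilon(i,k),\varepsilon(k,j)\}.$$

*Proof.* Under $R^*$, every rule errs with probability at least $\sum_y\min\{R^*(i,y),R^*(j,y)\}$. By Theorem 1(b), this is at least $\pi w(i,j)/K^2$. The upper bound follows from Lemma 1 and (2). Combining (4) with (1) gives the last claim. ∎

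### 2.2 The new test

Now add a new test $z\in\{0,1\}$, and suppose the joint distribution of $(y,z)$ is observed. A distribution of $(x,y,z)$ is compatible if it reproduces these data and its $(x,y)$-marginal lies in $\mathcal R$. The new test's errors may depend on those of the references in any way.

Let $S$ be a nonempty proper subset of the states, interpreted as the condition being tested for. The compatible values of $\Pr(x\in S,z=1)$ form an interval, whose length I denote by $W(S)$. Dividing by $\Pr(z=1)$ gives the width of the sharp bounds on the positive predictive value. The negative predictive value is handled by complementing $S$ and $z$. Put

$$w(S):=\max_{i\in S,\ j\notin S}w(i,j).$$

**Proposition 1 (Predictive values).** *Every binary new test satisfies*

$$W(S)\le\tfrac12K^2\Gamma n\,w(S).$$

*If the test is noisy, meaning that $\xi\le\Pr(z=1\mid y)\le1-\xi$ for some $\xi>0$ and all $y$, then also*

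$$W(S)\ge\frac{\xi\pi}{K^2}\,w(S).$$

*Proof.* There are at most $K^2/4$ pairs with $i\in S$ and $j\notin S$. By Theorem 1(a), each of the events $\{x\in S,\hat x\notin S\}$ and $\{x\notin S,\hat x\in S\}$ has probability at most $K^2\Gamma n\,w(S)/4$. So every compatible value lies within this distance of the observed number $\Pr(\hat x\in S,z=1)$.

For the lower bound, fix the $(x,y)$-marginal at $R^*$. Then $x$ and $z$ can be coupled freely, and separately for each $y$. By the Fréchet bounds, $\Pr(x\in S,z=1,y)$ ranges over an interval of length

$$\min\{R^*(x\in S,y),\ R^*(x\notin S,y),\ \Pr(z=1,y),\ \Pr(z=0,y)\}.$$

Take $i\in S$ and $j\notin S$ attaining $w(S)$. This length is at least

$$\xi\min\{R^*(i,y),R^*(j,y)\}\ge\xi\,w(S)\,R^*(i,y)/K^2.$$

Summing over $y$ completes the proof. ∎

**Corollary 2 (No dilation).** *Suppose the prevalence of $S$ is known. The new test is not a dilation for $S$ if*

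$$\big|\operatorname{Cov}(\mathbf 1\{\hat x\in S\},z)\big|>\tfrac12K^2\Gamma n\,w(S).$$

*Proof.* A dilation requires the prevalence to be a compatible value of $\Pr(x\in S\mid z=1)$. Then $\operatorname{Cov}(\mathbf 1\{x\in S\},z)=0$ under some compatible distribution. The two covariances differ by at most the probability that the two indicators differ. By the preceding proof, this is at most $K^2\Gamma n\,w(S)/2$. ∎

### 2.3 The value of a panel

A *decision problem* is a loss $\ell(a,i)\ge0$ for finitely many actions $a$. Let $V(\ell)$ be the minimum, over randomized rules based on $y$, of the largest expected loss over $\mathcal R$. By the minimax theorem, $V(\ell)$ is also the largest Bayes loss among the distributions in $\mathcal R$.

**Proposition 2 (Minimax loss).** *For every decision problem,*

$$\frac{\pi}{K^3}\,\Phi(\ell)\le V(\ell)\le\Gamma n\,\Phi(\ell),\qquad\text{where}\quad\Phi(\ell):=\sum_j\min_a\sum_iw(i,j)\,\ell(a,i).$$

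*Proof.* For the upper bound, take the minimizing action of the $j$th term whenever $\hat x=j$, and apply Theorem 1(a).

For the lower bound, fix $j$. By Theorem 1(b), for all $a$ and $y$,

$$\sum_iR^*(i,y)\ell(a,i)\ge K^{-2}R^*(j,y)\sum_iw(i,j)\ell(a,i).$$

Minimize over $a$ and sum over $y$. This shows that $V(\ell)$ is at least $\pi/K^2$ times the $j$th term of $\Phi(\ell)$. Now average over $j$. ∎

For accurate panels, the approximation becomes an exact comparison in Blackwell's order. An *experiment* $N(\cdot\mid i)$ gives a distribution of signals for each state. A *garbling* of it is obtained by randomly transforming its signal without regard to the state. Garbling never lowers a Bayes loss (Blackwell, 1953). Each $R\in\mathcal R$ defines a *compatible experiment* $R(y\mid i)$.

Suppose $s\,w(i,j)\le1/(2K)$ for all $i\ne j$. The *tree experiment* $T_s$ reports a state. In state $i$, it reports each $j\ne i$ with probability $s\,w(i,j)$, and otherwise it reports $i$. It satisfies

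$$T_s(k\mid i)\ge s\,w(i,j)\,T_s(k\mid j)\qquad\text{for all } k \text{ and all } i\ne j. \tag{5}$$

For $k=j$ this is immediate. For $k=i$ the left side exceeds $1/2$. For other $k$ it follows from (1), since the minimum of two numbers in $[0,1]$ is at least their product.

**Lemma 2.** *Let $M$ be an experiment with signals $1,\dots,K$, and let $N$ be an experiment with finitely many signals $b$. Suppose*

$$M(j\mid i)\,N(b\mid j)\le\frac{N(b\mid i)}{2K}\qquad\text{for all } b \text{ and all } i\ne j.$$

*Then $N$ is a garbling of $M$.*

*Proof.* Summing over $b$ gives $M(j\mid i)\le1/(2K)$ for $j\neq i$. So $M(i\mid i)>1/2$, and the matrix $M$ is strictly diagonally dominant and invertible. Fix $b$ and consider the map

$$(\gamma_i)_i\mapsto\left(\frac{N(b\mid i)-\sum_{j\ne i}M(j\mid i)\gamma_j}{M(i\mid i)}\right)_i.$$

On the box $\prod_i[0,2N(b\mid i)]$, the subtracted sum lies between $0$ and $N(b\mid i)$. So the map sends the box into itself and has a fixed point, which I call $G(b\mid\cdot)$. As matrices, $MG=N$ and $G\ge0$. Finally, $MG\mathbf 1=\mathbf 1=M\mathbf 1$, so $G\mathbf 1=\mathbf 1$ and $G$ is stochastic. ∎

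**Proposition 3 (Blackwell bounds).** *Let $s_0=\pi/(2K^3)$ and $s_1=2K\Gamma n/\pi$.*

*(a) Some compatible experiment is a garbling of $T_{s_0}$.*

*(b) If $s_1w(i,j)\le1/(2K)$ for all $i\ne j$, then $T_{s_1}$ is a garbling of every compatible experiment.*

*Hence, if prevalences are known and the condition in (b) holds, $V(\ell)$ lies between the Bayes losses of $T_{s_0}$ and $T_{s_1}$ in every decision problem.*

*Proof.* (a) Theorem 1(b) and Assumption 1 give

$$R^*(y\mid i)\ge R^*(i,y)\ge\pi K^{-2}w(i,j)\,R^*(y\mid j)=2Ks_0\,w(i,j)\,R^*(y\mid j).$$

Apply Lemma 2 with $M=T_{s_0}$.

(b) Fix $R\in\mathcal R$ and let $M(j\mid i)=R(\hat x=j\mid x=i)$. This is a garbling of the experiment of $R$. By Theorem 1(a), $M(j\mid i)\le s_1w(i,j)/(2K)$ for $i\ne j$. By (5), Lemma 2 applies with $N=T_{s_1}$. ∎

Say that one panel *dominates* another if its minimax loss is weakly lower in every decision problem. Primes refer to the second panel.

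**Corollary 3 (Comparing panels).** *Consider two panels that satisfy Assumptions 1 and 2 with the same known prevalences and the same $\pi$. The first dominates the second if*

$$w(i,j)\le\frac{\pi^2}{8K^5\Gamma n}\,w'(i,j)\quad\text{for all } i\ne j,$$

*and only if*

$$w(i,j)\le\frac{K\Gamma'n'}{\pi}\,w'(i,j)\quad\text{for all } i\ne j.$$

*Proof.* The first condition says that $s_1w(i,j)\le s_0w'(i,j)/(2K)$. So Proposition 3(b) applies to the first panel. By (5) and Lemma 2, $T'_{s_0}$ is a garbling of $T_{s_1}$. Proposition 3(a) for the second panel completes the comparison.

Conversely, dominance implies $\varepsilon(i,j)\le\varepsilon'(i,j)$, and (4) gives the second condition. ∎

### 2.4 Repeated testing

For a reference that is applied repeatedly, the factor $n$ does not affect exponential rates, and these can be computed exactly. Let $B$ be the reference's finite set of results, and let $\Delta$ be the set of distributions on $B$.

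**Assumption 3 (Random-effects data).** Prevalences are fixed and positive. A person in state $i$ draws $\theta\in\Delta$ from a fixed distribution whose support $\Theta_i$ is a compact subset of the interior of $\Delta$. Given $\theta$, the $n$ results are independent draws from $\theta$. If $P_n$ is the resulting distribution of $(x,y)$, then $q$ is its $y$-marginal and $\mathcal M=\{\mu(P_n)\}$.

This describes how the data arise. The researcher still considers every compatible distribution. Assumptions 1 and 2 hold with $\pi$ and $\eta$ independent of $n$. I call the data *independent* if each $\Theta_i$ is a single point $\theta_i$ and these points are distinct.

Let $\mathrm{KL}$ denote relative entropy, and define the continuous functions

$$I_i(\nu)=\min_{\theta\in\Theta_i}\mathrm{KL}(\nu\,\|\,\theta),\qquad\nu\in\Delta.$$

Let $\nu(y)$ be the empirical distribution of the $n$ results. Its possible values are called $n$-types, and there are at most $(n+1)^{|B|}$ of them. Given $\theta$, an $n$-type $\nu$ has probability between $(n+1)^{-|B|}e^{-n\mathrm{KL}(\nu\|\theta)}$ and $e^{-n\mathrm{KL}(\nu\|\theta)}$ (Cover and Thomas, 2006, Section 11.1). Balls of a fixed radius centered in $\Theta_i$ have probability bounded away from zero, and $\mathrm{KL}$ is uniformly continuous on $\Delta\times\Theta_i$. Hence, uniformly over $n$-types,

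$$P_n\big(x=i,\ \nu(y)=\nu\big)=e^{-nI_i(\nu)+o(n)}. \tag{6}$$

Call vectors $g_1,\dots,g_K\in\mathbb R^B$ *$r$-consistent* if, for all $k$ and $l$,

$$g_k\cdot\nu\ge g_l\cdot\nu\qquad\text{whenever } I_k(\nu)\le r.$$

For $i\ne j$, define the *rate*

$$\lambda(i,j):=\sup\{r>0:\ \text{some } r\text{-consistent } g \text{ has } g_i\ne g_j\},$$

with $\sup\emptyset=0$. It is finite, because for large $r$ the inequalities hold on all of $\Delta$ and force the $g_k$ to be equal. If $g_i\ne g_j$, then $g_k$ differs from one of them. So, for distinct states,

$$\lambda(i,j)\le\max\{\lambda(i,k),\lambda(k,j)\}. \tag{7}$$

**Proposition 4 (Exact rates).** *Under Assumption 3, the tree $w_n$ of $n$ repetitions satisfies*

$$w_n(i,j)=e^{-n\lambda(i,j)+o(n)}\qquad(i\neq j).$$

*Proof.* By (2), it suffices to show $\frac1n\log d_n\to\lambda(i,j)$, where $d_n$ is $d(i,j)$ for $n$ repetitions. Since $\mathcal M$ is a point, shortfalls can be computed under $P_n$.

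*Lower bound.* If $\lambda(i,j)=0$, use $d_n\ge1$. Otherwise take any $r$-consistent $g$ with $g_i\ne g_j$, and set $f_k(y)=g_k\cdot\nu(y)$. Then $\|f_i-f_j\|$ is a positive constant. The gap $\bar f-f_x$ is bounded and vanishes unless $I_x(\nu(y))>r$. By (6), $L(f)\le e^{-nr+o(n)}$, so $d_n\ge e^{nr-o(n)}$.

*Upper bound.* Let $0<r<r'<r''<\limsup\frac1n\log d_n$. Suppose, for a contradiction, that every $r$-consistent $g$ has $g_i=g_j$.

For each $n$, take $f$ with $L(f)\le1$ such that $h=f_i-f_j$ has $\|h\|=d_n$. Write $\mathbb E_i$ for expectation under $P_n$ given $x=i$. Let $o_m$ be the maximum minus the minimum of the $m$th summand of $h$. Conditioning on $y_{-m}$ and using Assumption 2 gives $\mathbb E_i|h|\ge\eta\,o_m$. Therefore

$$d_n\le\mathbb E_i|h|+\sum_mo_m\le\frac{2n}{\eta}\,\mathbb E_i|h|.$$

The negative part of $h$ is at most $\bar f-f_i$, whose conditional mean is at most $1/\pi$. So

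$$\mathbb E_i\,h\ge\frac{\eta d_n}{2n}-\frac2\pi .$$

Average $f$ over all permutations of the $n$ results. The averaged scores have the form $g^n_k\cdot\nu(y)$. Since $P_n$ is exchangeable and $L$ is convex, their shortfall is at most one, and $\mathbb E_i\,h$ is unchanged. Thus

$$\max_{b}|g^n_i(b)-g^n_j(b)|\ge\frac{\eta d_n}{2n}-\frac2\pi. \tag{8}$$

For large $n$, (6) and the bound on the shortfall give, for all $k$ and $l$,

$$(g^n_l-g^n_k)\cdot\nu\le e^{nr''}\qquad\text{for all } n\text{-types } \nu \text{ with } I_k(\nu)\le r'. \tag{9}$$

Every $\nu\in\Delta$ is a convex combination of $N$-types that differ from it by at most $1/N$ in each coordinate. These types are obtained by rounding the coordinates of $N\nu$ up or down while preserving their sum. Using one large $N$ and the uniform continuity of $I_k$, we obtain fixed finite sets $F_k\subset\{I_k<r'\}$ whose convex hulls contain $\{I_k\le r\}$. Using the same fact with $N=n$, the inequality in (9) extends to all $\nu\in F_k$ once $n$ is large.

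Now consider the finite system

$$(g_l-g_k)\cdot\nu\le0\qquad\text{for all } k,l \text{ and } \nu\in F_k.$$

Its solutions are $r$-consistent, so they satisfy $g_i=g_j$. By Farkas' lemma, each linear form $\pm(g_i(b)-g_j(b))$ is a nonnegative combination of the forms in the system. The coefficients do not depend on $n$. So the left side of (8) is $O(e^{nr''})$, and $d_n=O(ne^{nr''})$. This contradicts the choice of $r''$. Hence $\lambda(i,j)\ge r$, which proves the upper bound. ∎

With Proposition 1, this gives the exact rate at which repetition removes ambiguity about a new test. For any binary new tests that are noisy with a fixed $\xi$, the width $W(S)$ has exponential rate $\min_{i\in S,j\notin S}\lambda(i,j)$.

**Theorem 2 (Comparing standards in large samples).** *Let two references satisfy Assumption 3 with the same prevalences, and suppose all their rates $\lambda(i,j)$ and $\lambda'(i,j)$ are positive. Put*

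$$\rho=\min_{i\ne j}\frac{\lambda(i,j)}{\lambda'(i,j)}.$$

*(a) If $0<\kappa<\rho$, then for all large $n$, $n$ repetitions of the first reference dominate $\lceil\kappa n\rceil$ repetitions of the second.*

*(b) If $\kappa>\rho$, there is a fixed two-action problem in which they have a strictly higher minimax loss for all large $n$.*

*Proof.* By Proposition 4,

$$\frac{w_n(i,j)}{w'_{\lceil\kappa n\rceil}(i,j)}=\exp\big(-n[\lambda(i,j)-\kappa\lambda'(i,j)]+o(n)\big).$$

If $\kappa<\rho$, this ratio is exponentially small for every pair, and Corollary 3 applies. If $\kappa>\rho$, it is exponentially large for some pair. By (4), the problem of choosing between these two states has the stated property. ∎

The rates can be compared with those available to a Bayesian. Define

$$C(i,j)=\min_{\nu\in\Delta}\max\{I_i(\nu),I_j(\nu)\}.$$

For independent data this is the Chernoff information. It is the error rate for telling $i$ from $j$ when independence is assumed (Cover and Thomas, 2006, Section 11.9).

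**Proposition 5 (The role of independence).** *Under Assumption 3, $\lambda(i,j)\le C(i,j)$. If the data are independent, the following also hold.*

*(a) $\min_{i\ne j}\lambda(i,j)=\min_{i\ne j}C(i,j)$.*

*(b) If the reference is binary and the states are ordered by increasing positivity rate, then $\lambda(i,j)=\max_{i\le k<j}C(k,k+1)$ for $i<j$.*

*Proof.* If $r>C(i,j)$, the sets $\{I_i\le r\}$ and $\{I_j\le r\}$ share a nonempty relatively open subset of $\Delta$. An $r$-consistent $g$ has $(g_i-g_j)\cdot\nu=0$ there, so $g_i=g_j$.

(a) Let $r<\min C$ and $g_k=\log\theta_k$. If $I_k(\nu)\le r$ and $l\ne k$, then $I_l(\nu)>r$. So $(g_k-g_l)\cdot\nu=I_l(\nu)-I_k(\nu)>0$. Thus $g$ is $r$-consistent, and its vectors are distinct.

(b) The upper bound follows from $\lambda\le C$ and (7). For the lower bound, identify distributions with their positivity rates, and let $r<C(k,k+1)$ with $i\le k<j$. The intervals $\{I_k\le r\}$ and $\{I_{k+1}\le r\}$ are disjoint, so some cutoff $c$ lies strictly between them. Moving $\theta$ away from $\nu$ increases $\mathrm{KL}(\nu\|\theta)$. Hence $\{I_l\le r\}$ lies below $c$ for all $l\le k$, and above $c$ for all $l>k$. The scores $0$ for $l\le k$ and $\nu-c$ for $l>k$ are then $r$-consistent, and they differ for $i$ and $j$. ∎

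## 3 Applications

The following examples are hypothetical. All of them satisfy Assumption 3.

### 3.1 An intermediate health state

Return to the independent data from the introduction, with positivity rates $1\%$, $50\%$, and $99\%$. Proposition 5(b) and (4) give the following error rates.

| States to be told apart | Independence assumed | No assumption on dependence |
|---|---|---|
| Healthy and mild | 0.273 | 0.273 |
| Mild and severe | 0.273 | 0.273 |
| Healthy and severe | 1.614 | 0.273 |

Asymptotically, separating the two extreme states takes almost six times as many tests without the assumption.

With random effects, the loss can be larger. Suppose the individual positivity rates of the mild state overlap with those of both other states. Then $C(1,2)=C(2,3)=0$, and (7) gives $\lambda(1,3)=0$. No exponential guarantee remains, however far apart the healthy and the severely infected are.

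### 3.2 Choosing a reference

Take two states and independent data. One reference has sensitivity and specificity of $90\%$. Another has sensitivity $60\%$ and specificity $99.9\%$, similar to the least sensitive PCR test considered by Ziegler (2020).

If independence is assumed, equally many repetitions of the two are never Blackwell ranked. The second produces the strongest evidence of illness, with likelihood ratio $600^n$ against $9^n$. The first produces the strongest evidence of health, with $9^n$ against about $2.5^n$.

Without that assumption, such extreme likelihood ratios cannot be guaranteed in large panels, by Theorem 1(b). By Proposition 5(a), only the Chernoff information matters. It is $0.511$ for the first reference and $0.488$ for the second. Theorem 2 with $\kappa=1$ shows that, from some $n$ on, the first is weakly better in every decision problem.

### 3.3 Many variants of a disease

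For a binary reference with independent data, Proposition 5(b) implies that the minimum of $\lambda(i,j)$ over $i\in S$ and $j\notin S$ equals the corresponding minimum of $C(i,j)$. Assuming independence among the references then does not improve the rate at which a noisy new test is validated. With three results, it can improve the rate by an arbitrarily large factor.

Let the data be independent, and put the healthy state's $\theta_1$ at the center of $\Delta$. Place $K-1\ge2$ variants of a disease evenly on a fixed circle around it, in the interior of $\Delta$. Neighboring variants have Chernoff information $O(K^{-2})$. For any $r$ above these values, an $r$-consistent $g$ gives all variants the same vector $g_2$.

The function $(g_2-g_1)\cdot\nu$ is nonnegative at each variant, and hence at their average $\theta_1$. It is also nonpositive in a neighborhood of $\theta_1$. So it vanishes identically. Thus $\lambda(1,k)=O(K^{-2})$ for all $k\ne1$, and bounds on a noisy new test's predictive values shrink at this rate.

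If the references are assumed independent, the width is instead at most

$$\sum_y\min\{P_n(x=1,y),P_n(x\ne1,y)\}.$$

By (6), this decays at rate $\min_{k\ne1}C(1,k)$, which stays bounded away from zero as $K$ grows.

## 4 Discussion and Extension

### 4.1 How much can be improved

The appendix shows that the gap of order $n$ between the two parts of Theorem 1 is unavoidable. It also shows that every tree arises from some panel, up to a factor of the same order. At this precision, transitivity is therefore the only restriction on a panel's pairwise error guarantees.

Assumption 2 cannot simply be dropped. Take one binary reference with known positivity rates $0$, $1/2$, and $1$. Then $\varepsilon(1,3)=0$, while $\varepsilon(1,2)$ and $\varepsilon(2,3)$ are positive.

### 4.2 Scope

The constants are not optimized. For a small panel, direct optimization over $\mathcal R$ will give more useful numerical bounds.

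Theorem 1 allows imprecise knowledge of accuracies, but the rates in Section 2.4 use exact knowledge. Suppose $\mathcal M$ is wide enough to admit a distribution in which a fraction $\delta$ of people have a uniformly random state, unrelated to their results. Then no composite reference can guarantee a misclassification rate below $\delta(1-1/K)$, however large the panel.

I have not treated sampling error or selection into the tested population. Known joint accuracies for disjoint groups of references are covered, by treating each group as one reference. For overlapping groups, scores are no longer additive and Step 2 of Lemma 1 fails. I do not know what replaces the tree in that case.

## Appendix: Sharpness of the tree structure

**Proposition 6 (The factor $n$).** *Let $K=2$ with equal prevalences, and let $n$ be odd. Suppose the data come from $n$ conditionally independent binary references, each with known sensitivity and specificity $3/4$, so that $\eta=1/4$ and $\pi=1/2$. Suppose that:*

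- *some rule has $R(x=i,\hat x=j)\le\beta$ for all $i\ne j$ and all $R\in\mathcal R$; and*
- *some $R\in\mathcal R$ has $R(j,y)\ge\gamma R(i,y)$ for all $i,j,y$, where $\gamma>0$.*

*Then $\beta\ge n\gamma/16$.*

*Proof.* Let $\epsilon$ be the error probability of majority vote under independence. Majority vote is optimal under that distribution, so $\epsilon\le2\beta$.

Let $U$ be the number of votes for state 1 minus the number for state 2. For the scores $(U,0)$, the gap $\bar f-f_x$ equals $|U|$ when the majority is wrong, and zero otherwise. Its mean is the same under all compatible distributions.

Under independence, and given a wrong majority, write $|U|=1+2J$. Consecutive binomial probabilities give $\Pr(J=k+1)\le\Pr(J=k)/3$. So $\mathbb EJ\le1/2$, and the mean gap is at most $2\epsilon$.

Under the distribution in the second hypothesis, $\gamma\le1$ and each state has posterior probability at least $\gamma/2$ at every $y$. Also $\mathbb E|U|\ge n/2$. So the mean gap is at least $\gamma n/4$. Therefore $\gamma n/4\le2\epsilon\le4\beta$. ∎

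**Proposition 7 (Every tree occurs).** *Let $v$ be a tree, and let $n\ge1$ satisfy $n\ge8\log(1/\min_{i,j}v(i,j))$. There is a panel of $n$ references with exactly known tables, $\pi=1/K$, and $\eta=1/(2K)$, whose tree satisfies*

$$\frac{v(i,j)}{2K\Gamma n}\le w(i,j)\le3K\,v(i,j)\qquad(i\ne j).$$

*Proof.* Draw $x$ uniformly. Draw an apparent state $\tilde x$, equal to each $j\ne x$ with probability $v(x,j)/(2K)$ and to $x$ otherwise. Each reference independently reports $\tilde x$ with probability $1/2$, and a uniformly random state otherwise. This gives the stated $\pi$ and $\eta$.

Fix $i\ne j$. Even someone who observes $\tilde x$ errs between $i$ and $j$ with probability at least

$$\min\{\Pr(x=i,\tilde x=j),\ \Pr(x=j,\tilde x=j)\}=\frac{v(i,j)}{2K^2}.$$

The lower bound now follows from (4).

For the upper bound, let $S=\{i\}\cup\{k:v(i,k)>v(i,j)\}$. Then $j\notin S$. By (1), $v(k,l)\le v(i,j)$ for all $k\in S$ and $l\notin S$. Let $\phi(y)$ be the fraction of reports in $S$, minus $|S|/(2K)+1/4$. Then $1/2\le\|\phi\|\le1$. Given $\tilde x$, the mean of $\phi$ is $1/4$ if $\tilde x\in S$, and $-1/4$ otherwise.

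Give the states in $S$ the score $\phi$, and give the others the score zero. A gap arises only if $S$ separates $x$ from $\tilde x$, or if $\phi$ has the wrong sign for $\tilde x$. By Hoeffding's inequality, the shortfall is at most

$$v(i,j)/2+e^{-n/8}\le\tfrac32v(i,j).$$

Hence $d(i,j)\ge1/(3v(i,j))$, and (2) gives the upper bound. ∎

## References

Albert, P. S., and L. E. Dodd (2004): "A Cautionary Note on the Robustness of Latent Class Models for Estimating Diagnostic Error without a Gold Standard," *Biometrics*, 60, 427–435.

An, S., and S. Dasgupta (2024): "Convergence Behavior of an Adversarial Weak Supervision Method," *Uncertainty in Artificial Intelligence*; arXiv:2405.16013.

Balsubramani, A., and Y. Freund (2015): "Optimally Combining Classifiers Using Unlabeled Data," *Conference on Learning Theory*; arXiv:1503.01811.

Birgé, L. (2006): "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators," *Annales de l'Institut Henri Poincaré (B)*, 42, 273–325.

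Blackwell, D. (1953): "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics*, 24, 265–272.

Cover, T. M., and J. A. Thomas (2006): *Elements of Information Theory*, 2nd ed., Wiley.

Dawid, A. P., and A. M. Skene (1979): "Maximum Likelihood Estimation of Observer Error-Rates Using the EM Algorithm," *Applied Statistics*, 28, 20–28.

de Oliveira, H., Y. Ishii, and X. Lin (2026): "Robust Aggregation of Correlated Information," arXiv:2106.00088.

Farooq, M. U., T. Fritz, E. Haapasalo, and M. Tomamichel (2024): "Matrix Majorization in Large Samples," *IEEE Transactions on Information Theory*, 70, 3118–3144.

Huber, P. J., and V. Strassen (1973): "Minimax Tests and the Neyman–Pearson Lemma for Capacities," *Annals of Statistics*, 1, 251–263.

Hui, S. L., and S. D. Walter (1980): "Estimating the Error Rates of Diagnostic Tests," *Biometrics*, 36, 167–171.

Moscarini, G., and L. Smith (2002): "The Law of Large Demand for Information," *Econometrica*, 70, 2351–2366.

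Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021): "From Blackwell Dominance in Large Samples to Rényi Divergences and Back Again," *Econometrica*, 89, 475–506.

Obradović, F. (2024): "Measuring Diagnostic Test Performance Using Imperfect Reference Tests: A Partial Identification Approach," *Journal of Econometrics*; arXiv:2204.00180.

Obradović, F., and G. Ziegler (2026): "Knowing Less After a Diagnostic Test: Dilation in Clinical Decision-Making," arXiv:2611.20209.

Seidenfeld, T., and L. Wasserman (1993): "Dilation for Sets of Probabilities," *Annals of Statistics*, 21, 1139–1154.

Sonnevend, G. (1986): "An 'Analytical Centre' for Polyhedrons and New Classes of Global Algorithms for Linear (Smooth, Convex) Programming," in *System Modelling and Optimization*, Springer, 866–875.

Ziegler, G. (2020): "Binary Classification Tests, Imperfect Standards, and Ambiguous Information," arXiv preprint, December 2020.
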